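# A golden-ratio threshold for pattern formation in a bidirectional ring of pulse-coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a ring of $n$ identical oscillators that inhibit both nearest neighbors with instantaneous pulses. A pulse takes the phase $\phi$ to $g(\phi)$, where $g$ is $C^1$, $g(0)=0$ and $0<g'<1$. We determine exactly when the attractors are, for every $n$, waves with one firing per oscillator and cycle. Let $a=1-g(1)$. If $g(a+g(a))\ge a$, almost every initial condition converges to such a wave. Otherwise every sufficiently large ring has stable waves of double firings. For the linear response $g(\phi)=(1+\varepsilon)\phi$ the border is $1+\varepsilon=(\sqrt5-1)/2$, and for $-1<\varepsilon\le-0.44$ large rings have at least $2^{n/12}$ stable periodic orbits. When the criterion holds, the wave is selected in a time independent of $n$, and the basin volumes obey a local Gaussian law as $n\to\infty$.

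## I. Introduction

Oscillators that communicate by brief pulses are a standard description of pacemaker cells and spiking neurons [1,2]. Excitatory pulses tend to synchronize them. Inhibitory pulses push neighbors apart, and on a lattice they produce coexisting spatio-temporal patterns. One then wants to know which patterns exist and how often each is reached.

Díaz-Guilera, Pérez and Arenas [3] analyzed a unidirectional ring with the linear response $\phi\to(1+\varepsilon)\phi$. They concluded that one oscillator can overtake another only during a transient, so that each fires once per cycle on every attractor. Guardiola and Díaz-Guilera [4] estimated the basins of these patterns for $-1<\varepsilon<0$. They also stated that all their results extend to bidirectional coupling, and that a nonlinear response changes nothing qualitatively if it preserves the number of fixed points. The bidirectional extension is argued in [5] from the return maps of four oscillators.

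Other work on chains and rings gives existence and local stability of waves [6,7], or global synchronization for responses that both advance and delay [8]. Bursts and changes of firing order are known in models with heterogeneity or synaptic dynamics [9,10]. Gaussian basin volumes were conjectured for continuously coupled rings in [11]. Groisman [12] proved them for couplings that conserve the winding number from the start, which the pulses considered here do not. We know of no earlier global classification for the bidirectional inhibitory ring.

Our aim is to find how far the picture of [3–5] extends. In the linear model it holds on all rings precisely when
$$|\varepsilon|\le\frac{3-\sqrt5}{2}=0.3819\ldots$$
Beyond this value, large rings have attractors on which neighbors overtake each other forever. We obtain the threshold from a necessary and sufficient criterion for every response in the class above.

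Section II defines the model and its patterns. Section III proves global convergence up to the threshold, and Section IV constructs the attractors beyond it. Section V treats the basin volumes, and Section VI concludes.

## II. The model

There are $n=N+1\ge3$ oscillators on a ring. Their phases start in $(0,1]$ and grow at unit speed, and
$$\phi_i=1\ \Rightarrow\ \phi_i\to0,\qquad \phi_{i\pm1}\to g(\phi_{i\pm1}).\tag{1}$$
Throughout, $g\in C^1[0,1]$, $g(0)=0$ and $0<g'<1$. We put
$$d(x)=x-g(x),\qquad a=d(1),\qquad b=a+g(a).$$
Both $g$ and the delay $d$ are increasing, and $b<1$. The linear model has $g(\phi)=\mu\phi$, with $\mu=1+\varepsilon$ and $a=|\varepsilon|$. We extend $g$ to a $C^1$ function on $\mathbb R$ with $c\le g'\le1-c$ for some $c>0$.

Simultaneous pulses are applied one after the other. An orbit is *regular* if two neighbors never reach the threshold together. Almost all orbits are regular. Indeed, in the variables $u_i=t+1-\phi_i$, a firing of $i$ acts by $u_i\to u_i+1$ and $u_j\to u_j+d(u_i+1-u_j)$ for $j=i\pm1$. This is a diffeomorphism of $\mathbb R^n$. Irregular initial conditions therefore lie in countably many preimages of hyperplanes $u_i=u_{i+1}$. These are invariant under uniform translations, so they are also null within the slice $\phi_0=1$ sampled in [4]. We consider only regular orbits.

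An *interval* of an oscillator runs from one of its firings to the next. Its *initial* interval starts with a fictitious firing at time $-\phi_i(0)$, which emits no pulse. Suppose an interval starts at $t$ and receives pulses at $p_1\le\dots\le p_k$. They arrive at the phases
$$x_1=p_1-t,\qquad x_{l+1}=g(x_l)+p_{l+1}-p_l,$$
all smaller than 1, and the interval ends at
$$F_k(t;p_1,\dots,p_k)=t+1+\sum_{l}d(x_l)=p_k+1-g(x_k).\tag{2}$$
The firings at $t,p_1,\dots,p_k$ are the *parents* of the firing that ends the interval.

We regard $F_k$ as a symmetric function of the pulse times. Since $F_l=F_{l-1}+d(p_l+1-F_{l-1})$ for ordered times, its partial derivatives are at least $c^k$ and add up to one. Integrating along a segment gives
$$F_k(X)-F_k(Y)=\sum_{l=0}^k w_l(X_l-Y_l),\qquad w_l\ge c^k,\quad\sum_l w_l=1.\tag{3}$$
This is a nonlinear form of the averaging property used for local stability in [13].

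We shall use two elementary facts.

**(A)** Firings of one oscillator are at least 1 apart. Firings of neighbors are more than $a$ apart, because a pulse leaves a phase below $g(1)=1-a$. In particular, $x_1>a$ in every non-initial interval.

**(B)** The pulses of an interval come alternately from the two sides, since two successive pulses from one side would give $x_{l+1}\ge1$. Hence $D=p_{l+2}-p_l\ge1$, and
$$x_{l+2}=g(x_l)+D-d(x_{l+1}).\tag{4}$$

*Pattern* $m$, for $1\le m\le n-1$, is the wave with firing times
$$\tau_i(k)=(k-im/n)T,\qquad k\in\mathbb Z.$$
For $m=n/2$ it is the chessboard. Let $\alpha=\min(m,n-m)/n$ and $r=\alpha T$. The equation $T=F_2(0;\alpha T,(1-\alpha)T)$ reads
$$r+g\big(g(r)+(\alpha^{-1}-2)r\big)=1.$$
Its left side is increasing, and it has a unique root $r\in(0,1)$. The wave is a regular orbit exactly when $x_2<1$, that is, when $r>a$. Substituting $r=a$ shows that this is equivalent to
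$$\alpha>\alpha_*=\frac{a}{1+a+d(a)}.\tag{5}$$
In the linear model $T=1/(\mu+\varepsilon^2\alpha)$ and $\alpha_*=|\varepsilon|/(1+|\varepsilon|+\varepsilon^2)$.

An orbit *converges* to another if the differences of corresponding firing times tend to a common constant. Our convergence proofs use a version of the standard argument for asynchronous averaging [14].

**Lemma 1.** *Consider an orbit whose intervals are all shorter than $C$, and a real function $z$ of its firings. Suppose that at every sufficiently late firing, $z$ is at most a weighted average of its values on the parents, with weights at least $c'>0$. Then the maximum $M(t)$ of $z$ over the firings in $(t-C,t]$ is eventually nonincreasing. If $z$ is bounded below, it tends to a limit.*

*Proof.* By induction, $z\le M(t)$ at all firings after $t-C$, which gives monotonicity. Let $f$ be a late firing at time $t$, and set $y=M(t-1)-z$. At each later firing, $y$ is at least $c'$ times its value on any parent.

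Every firing is a parent of the next firing of the same oscillator and of each neighbor. So all firings in $(t+nC,t+(n+1)C]$ descend from $f$, through at most $K=K(n,C)$ generations. Therefore
$$0\le M(t-1)-z(f)\le c'^{-K}\big[M(t-1)-M(t+(n+1)C)\big].$$
If $z$ is bounded below, $M$ converges and the right side tends to zero. ∎

An orbit has *margin* $\eta\in(0,a]$ if all pulses arrive at phases at most $1-\eta$.

**Lemma 2.** *Consider an orbit with bounded intervals and margin $\eta$. Change the initial phases, within $(0,1]$, by at most $\zeta<\eta/4$. Then the new orbit has margin $\eta/2$, each interval receives the same pulses, and each firing time moves by at most $\zeta$. The new orbit converges to the old one.*

*Proof.* Define new firing times recursively by (2), keeping the same parents. By (3) they move by at most $\zeta$. By (A), the order of firings of any two neighbors is preserved. The phase before the $l$th pulse is $p_l+1-F_{l-1}$. It moves by at most $2\zeta$, because sorting the pulse times does not increase their maximal displacement. No threshold is therefore reached prematurely, and the new times form an orbit. Lemma 1, applied to the displacement, gives convergence. ∎

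Thus every regular periodic orbit on which all oscillators fire is asymptotically stable up to a time shift, and its basin has positive volume. We call such orbits *stable*. They include all patterns satisfying (5).

## III. Pattern properties

Let $\xi_i(t)=1$ if the first firing of $i$ after time $t$ precedes that of $i+1$, and $\xi_i(t)=0$ otherwise. The winding number
$$W(t)=\sum_i\xi_i(t)$$
lies between 1 and $n-1$. It is the count that labels firing sequences in [4], and it is the usual invariant of edge-reversal dynamics on a cycle [15].

**Theorem 1.** *Suppose that*
$$g(a+g(a))\ge a.\tag{6}$$
*Then, for every $n\ge3$, every regular orbit converges to the pattern $m=W(4)$, and this pattern satisfies (5). In the linear model, (6) means $\mu\ge(\sqrt5-1)/2$, and neighbors then fire alternately from time 4 on.*

For $g=\mu\phi$, condition (6) is $\mu+\mu^2\ge1$, which explains the golden ratio. The proof has four steps.

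**At most three pulses.** Condition (6) implies $a<g(1)=1-a$, so $a<1/2$. It can also be written as $d(b)\le g(a)$. Consequently,
$$x>a\ \text{ and }\ d(y)>g(x)\quad\Longrightarrow\quad y>b\ \text{ and }\ g(y)>a.\tag{7}$$

Suppose $x_l>a$ and the interval has a pulse number $l+2$. Then (4) gives $d(x_{l+1})>g(x_l)$, so $g(x_{l+1})>a$. A further pulse would arrive at a phase at least $g(x_{l+1})+1-a>1$, which is impossible.

By (A), a non-initial interval therefore has at most three pulses, and its length is less than 3. In an initial interval, a third pulse has $x_3>1-a>a$, so there are at most five pulses. Every oscillator thus fires before time 4.

**Three kinds of interval.** Consider an interval $[p,p']$ with $p\ge4$, and suppose that one neighbor is silent during it. That neighbor receives $p$ and $p'$ as the first and third pulses of a non-initial interval.

If $[p,p']$ received a pulse from the other side, (A) would give $p'-p>1+d(a)$. Then (4), applied to the silent neighbor, would give
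$$x_3>g(a)+1+d(a)-a=1.$$
So $[p,p']$ receives no pulse at all.

Hence each interval starting at or after time 4 is *free* (no pulses), *simple* (one from each side) or *triple* (three pulses). A free interval supplies the first and third pulses of a triple interval at both neighbors. Conversely, the first and third pulses of a triple interval bound a free interval of their sender.

When $i$ fires after time 4, the pair $(\xi_{i-1},\xi_i)$ changes from $(0,1)$ to $(1,0)$, unless a free interval begins, in which case it does not change. So $W(t)=W(4)$ for all $t\ge4$.

In a triple interval, $g(x_1)<d(x_2)<a\le g(b)$, so $x_1<b$. This gives:

**(C)** If a free interval starts at $p\ge4$, both neighbors fired during $(p-b,p)$.

In the linear model $b=1-\mu^2$. The two pulses in (C) would leave the phase at time $p$ below $\mu^2+b=1$, a contradiction. So in that model no free interval starts at or after time 4.

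**Free intervals die out for every $g$ satisfying (6).** In this step, times are late enough that all intervals mentioned start after time 4. Write $(j,t)$ for a firing of $j$ at time $t$. If it ends a simple interval whose left pulse came at $p$, define its *excess* by
$$e(j,t)=\max(0,t-p-1).$$
For all other firings set $e=0$.

A triple interval ends at a time $1-g(x_2)+d(x_3)<1$ after its second pulse, by (7). Thus, whenever $(j,t)$ ends a non-free interval whose last left pulse came at $p$,
$$t-p\le1+e(j,t).\tag{8}$$

Now take a non-free interval of $j$ starting at $t$. Let its first two pulses come at $p$ from the left and $q$ from the right. Let $h$ be the last firing of $j-2$ before $p$, and put $\gamma=F_2(t;p,q)-p$. We claim that if $\gamma>1$, then
$$\gamma-1\le w_0\,e(j,t)+w_1(p-h-1)+w_2\,e(j+1,q),\tag{9}$$
with weights at least $c^2$ that add up to one.

If $q\le p$, then $\gamma=1-g(x_2)<1$. So $p<q$ and $\gamma=1-g(x_1)+d(x_2)$. By (7), $x_2>b$, whence
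$$q-t=x_2+d(x_1)>b+d(a)=2a.$$
It follows that $(j,t)$ does not end a free interval. If it did, it would reach $j+1$ as a third pulse, at a phase above $1-a$. That would give $q-t<1-g(1-a)<2a$.

The interval of $j-1$ that ends at $p$ therefore contains exactly one pulse from $j$. Its last two pulses are at $h$ and $t$, so $p=F_2(t';h,t)$ for the following $t'$.

- If this interval is simple, $t'$ is its starting time, and $t-t'\le1+e(j,t)$ by (8).
- If it is triple, $t-t'$ is the phase at which its second pulse arrives, so $t-t'<1$.

By (3),
$$\gamma=F_2(t;p,q)-F_2(t';h,t)=w_0(t-t')+w_1(p-h)+w_2(q-t).$$
Applying (8) to $q-t$ proves (9).

A firing with positive excess ends a simple interval and has $e=\gamma-1$. Also $p-h-1\le e(j-1,p)$ by (8). So (9) shows that $e$ satisfies the hypothesis of Lemma 1; for firings with zero excess this is trivial. Hence $e$ converges.

Suppose there are infinitely many free intervals. The firings that end them have $e=0$, so $e\to0$. Take a late free interval $[p,p+1]$ of some oscillator $j-1$. The corresponding triple interval of $j$ has $d(x_2)>g(x_1)$, that is, $\gamma>1$. By (C), $p-h<b$. Then (9) gives $0<o(1)-c^2(1-b)$, a contradiction. Eventually, therefore, all intervals are simple.

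**Convergence.** Lift the ring to $\mathbb Z$ and label the late firings so that
$$t_{i+1}(k)<t_i(k)<t_{i+1}(k+1).$$
If $k_i$ labels the first firing of $i$ after a given time, then
$$k_{i+1}-k_i=\xi_i.\tag{10}$$
Summing gives $t_{i+n}(k)=t_i(k-m)$ with $m=W(4)$. Moreover,
$$t_i(k+1)=F_2\big(t_i(k);\,t_{i-1}(k),\,t_{i+1}(k+1)\big).$$
The times $\tau_i(k)$ of pattern $m$ satisfy the same two relations, whether or not (5) holds. Thus $z=t-\tau$ is a well-defined function of the firings on the ring. By (3), it is a weighted average of its values on the parents. Lemma 1, applied to $z$ and $-z$, shows that $z$ is bounded and converges.

It remains to check (5). By reflection we may assume $m\le n/2$. If $r\le a$, then (A) gives $t_{i-1}(k)-t_i(k)>r$, so $z_{i-1}(k)>z_i(k)$. Every late firing is then followed by one with larger $z$, contrary to the monotonicity of $M$. ∎

At the linear threshold $\alpha_*=1/4$, so the surviving patterns are exactly those with $n/4<m<3n/4$.

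## IV. Burst patterns

We begin with an example. Take seven oscillators with $\varepsilon=-1/2$, and measure times and phases in units of $1/57$. Let oscillator $i$ fire at the times $-87i$ and $-87i+57$ modulo 203. This is consistent around the ring because $7\cdot87=3\cdot203$. Oscillator 0 fires at 0 and 57, and then receives four pulses.

| Time | 87 | 116 | 144 | 173 |
|---|---|---|---|---|
| Side | left | right | left | right |
| Phase before | 30 | 44 | 50 | 54 |
| Phase after | 15 | 22 | 25 | 27 |

It reaches the threshold 57 again at time 203, as required. By symmetry the other oscillators do the same, and by Lemma 2 the orbit is stable. Neighbors take turns firing twice. We call such an orbit a *doublet wave*.

To generalize this, fix $0<\delta\le a$ and define
$$G_1(r)=1-g(g(r)+\delta),\qquad \kappa(r)=g(g(r)+\delta)+1-\delta,\qquad G_2=G_1\circ\kappa.$$
Take burst sizes $\beta_q\in\{1,2\}$ and numbers $r_q$, for $q\in\mathbb Z$, such that
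$$r_{q+1}=G_{\beta_q}(r_q),\qquad 0<r_q<1,\qquad \kappa(r_q)<1\ \text{ whenever }\beta_q=2.\tag{11}$$
Define $s_q$ by $s_q-s_{q-1}=\beta_{q-1}-1+r_q+\delta/2$. For each $q\equiv i\pmod2$, let site $i\in\mathbb Z$ fire at $s_q+i\delta/2$. If $\beta_q=2$, let it fire again one time unit later.

These times form a regular orbit. To check this, measure time from the last firing of burst $q-1$ at some site.

- Pulses arrive at $r_q$ and $r_q+\delta$, at the phases $r_q$ and $g(r_q)+\delta$.
- If $\beta_q=2$, two more arrive at $r_q+1$ and $r_q+\delta+1$, at the phases $\kappa(r_q)$ and $g(\kappa(r_q))+\delta$.

All these phases are below 1, by (11) and $\delta\le a$. The site fires at a time $G_{\beta_q}(r_q)=r_{q+1}$ after the last pulse, which is the prescribed start of burst $q+1$. No pulse arrives during that burst, so its second firing, if there is one, comes one time unit later.

If both sequences have period $L\equiv n\pmod2$, the orbit closes on a ring of $n$ sites when $s_{q+L}-s_q=n\delta/2$. This condition is
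$$n=\nu(\delta):=L+\frac2\delta\sum_{q=1}^L(r_q+\beta_q-1).\tag{12}$$
The resulting orbit is periodic in time, and hence stable.

**Theorem 2.** *If $g(a+g(a))<a$, there is $c_1>0$ such that every sufficiently large ring has at least $c_1n$ stable doublet waves. Thus (6) is necessary and sufficient for almost every orbit, on every ring, to converge to one of the patterns $m$.*

*Proof.* Take all $\beta_q=2$, and let every $r_q$ equal the fixed point $r(\delta)$ of the contraction $G_2$.

At $\delta=a$ we have $G_1(1)=a$ and $\kappa(a)=g(b)+1-a<1$. If $\kappa(r)\ge1$, then $r=G_1(\kappa(r))\le a$. This gives $\kappa(r)\le\kappa(a)<1$, a contradiction. So $\kappa(r)<1$, and it follows that $a<r<1$. By continuity, (11) holds for all $\delta$ in some interval $[\delta_0,a]$ with $\delta_0<a$.

The map $G_2$ decreases with $\delta$, because
$$\partial_\delta\,[g(\kappa)+\delta]=1-g'(\kappa)\,\big[1-g'(g(r)+\delta)\big]>0.$$
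Hence $r(\delta)$ decreases, and the right side of
$$n/L=1+2(1+r(\delta))/\delta$$
sweeps out a nondegenerate interval. For large $n$, at least $c_1n$ integers $L\equiv n\pmod2$ put $n/L$ in that interval. They give different values of $\delta$, and thus different orbits. Each has a basin of positive volume. Sufficiency of (6) is Theorem 1. ∎

At somewhat stronger coupling, single and double firings can be mixed at will.

**Theorem 3.** *In the linear model with $-1<\varepsilon\le-0.44$, there are at least $2^{n/12}$ stable periodic orbits for all $n\ge n_1(\varepsilon)$.*

*Proof.* Here $G_1(r)=1-\mu\delta-\mu^2r$ and $\kappa(r)=1-a\delta+\mu^2r$. Put $R=G_1(a)$ if $a\le1/2$, and $R=1$ otherwise.

At $\delta=a$ we have $\kappa(R)<1$. For $a>1/2$ this says $\mu^2<a^2$. For $a\le1/2$ it says
$$\mu^2/a+\mu^5/a^2<1,$$
whose left side decreases with $a$ and equals $0.997\ldots$ at $a=0.44$. Choose $\delta_0<a$ so that $\kappa(R)<1$ throughout $[\delta_0,a]$.

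For these $\delta$, both $G_1$ and $G_2$ map $[a,R]$ into $[a,R]\cap(0,1)$. When $a\le1/2$, this uses $\kappa>1-\delta\ge a$. They are contractions with ratio at most $\mu^2$. So every word $\beta_1\dots\beta_L$, repeated periodically, has a unique periodic solution $r_q(\delta)$ of (11).

We must still satisfy (12). The function $\nu$ of a word has three properties.

1. $L\le\nu(a)\le L(1+4/a)<11L$.
2. Appending two letters changes $\nu(a)$ by at most a constant $C_1(\varepsilon)$. Indeed, the two periodic solutions follow the same contractions for $L$ steps, so their differences are bounded by a geometric series.
3. $\nu(\delta_0)-\nu(a)\ge L(1/\delta_0-1/a)$. Indeed, $r_q(\delta)$ is affine in $\delta$. Its continuation to $\delta=0$ satisfies $r_q(0)\ge1/2$, because the maps $1-\mu^2r$ and $1-\mu^2-\mu^4r$ send $[0,1]$ into $[1/2,1]$.

Given any infinite word, take its longest prefix with $L\equiv n\pmod2$ and $\nu(a)\le n$. Then $n/11-2<L\le n$ and $\nu(a)>n-C_1$. For large $n$, property 3 gives $\nu(\delta_0)>n$. Some $\delta\in[\delta_0,a]$ therefore solves (12).

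Thus every word of length $\lfloor n/11\rfloor-2$ occurs in the burst sequence of a stable orbit. That sequence can be read off, up to a shift, from the firings of two neighbors, and its period is at most $n$. One orbit accounts for at most $n$ such words. So there are at least $2^{\lfloor n/11\rfloor-2}/n$ orbits, which exceeds $2^{n/12}$ for large $n$. ∎

## V. Pattern selection

We return to responses satisfying (6). Let $p_m$ be the probability of reaching pattern $m$ from independent uniform phases. One may also fix $\phi_0=1$, as in [4]; the next result holds in both cases.

**Theorem 4.** *Fix $g$ satisfying (6). Then $p_m=p_{n-m}$, and there is $\sigma=\sigma(g)>0$ such that, as $n\to\infty$ and uniformly in $m$,*
$$p_m=\frac{1}{\sqrt{2\pi\sigma^2n}}\exp\!\Big[-\frac{(m-n/2)^2}{2\sigma^2n}\Big]+o(n^{-1/2}).\tag{13}$$

The symmetry follows by reflecting the ring. It rules out the factor $(1+\varepsilon)^m$ that appears in the unidirectional estimate of [4].

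For (13), recall that $m=\sum_i\xi_i$ with $\xi_i=\xi_i(4)$. These variables are determined by the firings up to time 7. We first show that pieces of chessboard block all influence during that time.

**Walls.** Choose the time origin of the chessboard so that nothing fires at times 0 or 4, and let $2\eta$ be a margin for it. Fix $\zeta>0$ such that $10\zeta$ is smaller than each of the following:

- the number $\eta$;
- the distance from 0 and 4 to the firing times of the chessboard;
- the distance from its initial phases to 0 and 1.

Fix an even integer $\Lambda>14/\eta$. Call site $v$ a *wall* if, for all $|i|\le\Lambda$, the initial phase of $v+i$ is within $\zeta$ of the chessboard phase of $i$. We claim that the firings of a wall up to time 7 depend only on these $2\Lambda+1$ phases.

Take $v=0$. Complete these phases with chessboard values to an even reference ring. By Lemma 2 the reference orbit has margin $\eta$. Two neighbors in it never both have phases above $1-\eta$, since the next event involving either would violate the margin.

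Let $s_i$ be the first time at which site $i$ fires in just one of the two orbits, the given one or the reference. If $|i|<\Lambda$ and $s_i$ is finite, a neighbor must have differed strictly earlier. For $|i|\le\Lambda-2$, let $j$ be the neighbor of $i$ with least $s_j$, and $k$ the neighbor of $j$ with least $s_k$. Then $s_k<s_j<s_i$.

Just before $s_k$, the phases of $i$ and $j$ agree in the two orbits. Each reaches the threshold in one of the orbits by time $s_i$, so both are at least $1-(s_i-s_k)$. Hence $s_i-s_k\ge\eta$. Iterating from $i=0$ gives $s_0\ge\eta\Lambda/2>7$, which proves the claim.

**Central limit theorem.** The $\xi_i$ between two walls are thus functions of the phases in that stretch, including the two wall neighborhoods. The functions are the same on every ring. They define a stationary sequence $(\xi_i)_{i\in\mathbb Z}$ from independent uniform phases on $\mathbb Z$. Walls have positive probability, so $\xi_0$ is determined by the phases within distance $\ell$, outside an event of probability exponentially small in $\ell$.

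We use the following theorem [16]. Let $(\xi_i)$ be obtained by applying one bounded measurable function to the shifts of an i.i.d. sequence $(\phi_i)$, and suppose
$$\sum_\ell\big\|\xi_0-\mathbb E(\xi_0\mid\phi_{-\ell},\dots,\phi_\ell)\big\|_2<\infty.$$
Then $\sigma^2=\sum_i\operatorname{Cov}(\xi_0,\xi_i)$ converges absolutely, and $n^{-1/2}\sum_{i=0}^{n-1}(\xi_i-\mathbb E\xi_i)$ converges in law to a centered Gaussian of variance $\sigma^2\ge0$.

Build the ring from the sites $0,\dots,n-1$ of the line. Its index $m$ and the sum on the line differ only through edges outside the first and last walls whose neighborhoods lie in $\{1,\dots,n-1\}$. The expected number of these edges is bounded. Symmetry gives $\mathbb E\xi_0=1/2$. Writing $\chi_n(\theta)=\mathbb E\exp[\mathrm i\theta(m-n/2)]$, we obtain
$$\chi_n(\theta/\sqrt n)\to\exp(-\sigma^2\theta^2/2).\tag{14}$$

**Individual basins.** To pass to single values of $m$, we extract independent fair bits from it, following the method of [17].

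Choose an even $n_0>2\Lambda+2$ so large that pattern $n_0/2-1$ on $n_0$ sites has margin $\eta$ and is locally close to the chessboard. Precisely, for a suitable time origin, its initial phases at $|i|\le\Lambda$ and the firing times of site 0 up to time 7 should be within $\zeta$ of the chessboard values. This is possible because $r$ is continuous in $\alpha$. Choose that origin away from all firing instants.

For $\lambda=0,1$, let $B_\lambda$ be a box centered at the initial phases of pattern $n_0/2-\lambda$ on the *middle* sites $\Lambda<i<n_0-\Lambda$. Give the two boxes the same radius, at most $\zeta$ and small enough that they lie in the unit cube. Call the block $-\Lambda,\dots,n_0+\Lambda$ *good* if 0 and $n_0$ are walls and the middle phases lie in $B_0\cup B_1$.

Suppose a block is good, with middle phases in $B_\lambda$. All its phases are within $2\zeta$ of the periodically continued pattern $n_0/2-\lambda$. Complete it with that pattern to a ring of $2n_0$ sites. By Lemma 2, neighbors keep their firing order, and no firing of site 0 or $n_0$ crosses time 4. Equation (10) then gives
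$$\sum_{i=0}^{n_0-1}\xi_i=n_0/2-\lambda.$$
In particular, the two boxes are disjoint. Because of the walls, the same identity holds in any ring containing the block, and the other $\xi_i$ do not depend on its middle phases.

Place $K=\lfloor(n-1)/(n_0+2\Lambda+1)\rfloor$ disjoint blocks on the ring, avoiding site 0. They are good independently, with a fixed probability $\rho>0$. Condition on the set of good blocks and on all phases outside their middles. Then $m$ is a constant minus a sum of independent fair bits, one for each good block. For $|\theta|\le\pi$ and large $n$, therefore,
$$|\chi_n(\theta)|\le\big(1-\rho+\rho\cos(\theta/2)\big)^K\le\exp(-c_2n\theta^2),\qquad c_2>0.$$
Together with (14), this forces $\sigma>0$. It also justifies dominated convergence in
$$\sqrt n\,p_m=\frac1{2\pi}\int_{-\pi\sqrt n}^{\pi\sqrt n}\chi_n(\theta/\sqrt n)\exp\!\Big[-\mathrm i\theta\,\frac{m-n/2}{\sqrt n}\Big]\,d\theta,$$
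uniformly in $m$. This proves (13). ∎

## VI. Conclusions

For responses with $g(0)=0$ and $0<g'<1$, the single inequality $g(a+g(a))\ge a$ decides whether once-per-cycle waves attract almost all orbits on all bidirectional rings. When it holds, the pattern is fixed by the firings up to time 7, and the basin volumes of large rings follow a Gaussian law. When it fails, all large rings have stable doublet waves.

In the linear model, the classification proposed in [4,5] is therefore correct for $-(3-\sqrt5)/2\le\varepsilon<0$, and it cannot be extended to any stronger coupling in $(-1,0)$. For $-1<\varepsilon\le-0.44$, the number of attractors grows exponentially with the size of the ring.

We do not claim that $0.44$ is the onset of exponential growth, and we have no closed formula for $\sigma$. The burst patterns have basins of positive volume, but the share of initial conditions that they attract in a large ring remains open.
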